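\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\operatorname{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{Lower bounds with sharp constants for the estimation of eigenspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a nonasymptotic minimax lower bound with sharp leading constant for the spectral projectors of a Gaussian covariance operator. The bound is an explicit Marchenko--Pastur integral. It holds for every spectrum and every dimension, including infinite dimension. It is attained up to a small relative change of the sample size and an additive term that does not depend on the spectrum, the dimension or the sample size. The proof uses an equivariant Bhattacharyya inequality of all orders, indexed by self-avoiding paths. For matrix denoising, this inequality has a closed form in terms of finite free convolution.
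\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Motivation}
How well can an eigenspace of a covariance operator be estimated from $n$ Gaussian observations? We are interested in the value of the minimax risk, and not only in its order of magnitude, for an arbitrary sequence of eigenvalues.

Cai, Ma and Wu \cite{CMW} and Vu and Lei \cite{VL} found the order of the risk in the spiked covariance model. Wahl \cite{W1} obtained a lower bound for all spectra from an equivariant van Trees inequality, and refined it in \cite{W2} by optimizing over doubly substochastic matrices. For polynomially or exponentially decaying eigenvalues and not too many components, these bounds have the order of the upper bounds in \cite{JW,RW}. They use only the Fisher information, and they lose at least a constant factor once first-order perturbation theory is inaccurate. The problem of sharp constants when the dimension is proportional to $n$ is raised at the end of \cite[Section 4.2]{W1}.

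Random matrix theory suggests an answer. Ledoit and P\'ech\'e \cite{LP} computed the limiting averaged overlaps of sample and population eigenvectors, and Lin and Pan \cite{LinPan} treated individual overlaps under regularity conditions on the spectrum. For a fixed number of spikes, see Paul \cite{Paul} and Donoho, Gavish and Johnstone \cite{DGJ}. Limiting Bayes risks in rotationally invariant matrix denoising are studied in \cite{MKMZ,PBM,Sem}. These works concern matrices whose dimensions grow proportionally.

We show that the value suggested by the Ledoit--P\'ech\'e formula is a lower bound at finite sample size, up to explicit errors and with no condition on the eigenvalues. The starting point is that equivariance determines many higher derivatives of the mean of an estimator: its mixed derivative along a self-avoiding path of indices is a divided difference. Inserting all these derivatives into Bhattacharyya's method \cite{Bha} gives a quadratic variational problem. Its first-order part yields the minimax bounds of \cite{W1,W2}, and the higher orders produce the Marchenko--Pastur law.

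\subsection{Main minimax lower bound}
Let $\mathcal H$ be a real separable Hilbert space of dimension $p\le\infty$, and let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable. For an orthonormal basis $U=(u_i)$ of $\mathcal H$, let $\E_U$ denote expectation when $X_1,\dots,X_n$ are independent with law $\mathcal N(0,\sum_i\lambda_iu_i\otimes u_i)$. For a finite, nonempty and proper set $\II$ of indices, put $P_\II(U)=\sum_{i\in\II}u_i\otimes u_i$ and
\[
R^*_{n,\lambda,\II}=\inf_{\hat P}\sup_U\E_U\|\hat P-P_\II(U)\|_{\HS}^2 .
\]
The infimum runs over all estimators with values in the Hilbert--Schmidt operators. This is the quantity bounded in \cite[Theorem 1]{W1}. Let $\partial\II$ be the set of $d<p$ such that exactly one of $d$ and $d+1$ lies in $\II$. Thus $|\partial\II|=1$ for $\II=\{1,\dots,d\}$. The relative gap of $\II$ is
\[
g_\II=\min_{d\in\partial\II}\,(1-\lambda_{d+1}/\lambda_d).
\]

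We now define the bound. For $\omega$ in the upper half-plane $\mathbb C^+$, let
\[
\kappa=\sum_i\frac{\lambda_i^2}{|\omega-\lambda_i|^2},\qquad
Z=\sum_i\frac{\lambda_i}{|\omega-\lambda_i|^2},\qquad
h=\frac1Z\sum_{i\in\II}\frac{\lambda_i}{|\omega-\lambda_i|^2}.
\]
For real $\nu>0$, the curve $\Gamma_\nu=\{\omega\in\mathbb C^+:\kappa(\omega)=\nu\}$ is parametrized by $x=|\omega|^2Z(\omega)$; see Section \ref{sec:MP}. If $p>\nu$, let $t>0$ solve $\sum_i\lambda_i/(\lambda_i+t)=\nu$, and put $m_0=\sum_{i\in\II}t/(\lambda_i+t)$. Define
\begin{equation}\label{eq:Phi}
\Phi(\nu)=\int_{\Gamma_\nu}h(1-h)\,\frac{\im\omega}{\pi|\omega|^2}\,dx+m_0\Big(1-\frac{m_0}{p-\nu}\Big),
\end{equation}
where the last term is omitted if $p\le\nu$.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ such that, for all $n,\lambda,\II$ and all $\eps\in(0,1/2]$, with $C_\eps=\eps^{-C}$,
\begin{equation}\label{eq:lower1}
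R^*_{n,\lambda,\II}\ge\Big(1-\frac{C_\eps}{\sqrt n}\Big)\Phi((1+\eps)n)-C_\eps|\partial\II| .
\end{equation}
If $g_\II>0$, then also
\begin{equation}\label{eq:lower2}
R^*_{n,\lambda,\II}\ge\Big(1-\frac{C_\eps}{g_\II\sqrt n}\Big)\Phi((1+\eps)n).
\end{equation}
\end{thm}

The next result shows that the leading constant is sharp.

\begin{thm}\label{thm:upper}
The constant $C$ can be chosen such that, for all $n,\lambda,\II$ and all $\eps\in(0,1/2]$,
\[
R^*_{n,\lambda,\II}\le\Phi((1-\eps)n)+C_\eps|\partial\II| .
\]
\end{thm}

Suppose that $n$ is large and that the risk is large compared with $|\partial\II|$. Then the two theorems determine the risk up to a factor $1+o(1)$ in its value and a factor $1+o(1)$ in the sample size, uniformly over all spectra. We do not prove that $\eps$ can be taken to be zero. It disappears in the limits considered next.

\subsection{Examples and discussion}
In this section $n\to\infty$, and $p,\lambda,\II$ may depend on $n$. The two corollaries are proved in Appendix \ref{app:cor}.

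\begin{corollary}\label{cor:prop}
Suppose that $|\partial\II|=o(n)$ and that
\[
\frac1n\sum_{i\in\II}\delta_{\lambda_i}\to\mu_\II,\qquad
\frac1n\sum_i(\lambda_i\wedge1)\delta_{\lambda_i}\to(\lambda\wedge1)\,\mu(d\lambda)
\]
weakly, the limits being finite nonzero measures on $(0,\infty)$. Suppose that $p/n\to\beta:=\mu((0,\infty))\le\infty$, and that either $\beta>1$ or $\lambda_p$ is bounded away from zero. Then $R^*_{n,\lambda,\II}/n$ converges. Its limit is \eqref{eq:Phi} with $\nu=1$, with $p$ replaced by $\beta$, and with the sums over all $i$ and over $i\in\II$ replaced by integrals against $\mu$ and $\mu_\II$.
\end{corollary}

Consider $\lambda_j=j^{-\alpha-1}$ and $\II=\{1,\dots,d\}$ with $d/n\to\delta\in(0,\infty)$. The risk is invariant under scaling of $\lambda$. So the corollary applies, with $\mu$ and $\mu_\II$ the images of Lebesgue measure on $(0,\infty)$ and $(0,\delta)$ under $s\mapsto s^{-\alpha-1}$. It also covers the spiked model with a number of spikes proportional to $n$. For fewer spikes the limit is elementary.

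\begin{corollary}\label{cor:spike}
Let $\lambda_1=\dots=\lambda_d=1+s$ and $\lambda_{d+1}=\dots=\lambda_p=1$, with $s>0$ fixed. If $p/n\to\beta\in(0,\infty)$ and $d/n\to0$, then
\[
\liminf_{n\to\infty}\frac{R^*_{n,\lambda,\{1,\dots,d\}}}d\ge1-\Big(\frac{(1-\beta/s^2)_+}{1+\beta/s}\Big)^2 .
\]
If also $d\to\infty$, then the limit exists and equals the right-hand side.
\end{corollary}

The fraction in brackets is the limiting squared overlap of \cite{Paul}, so for fixed $d$ this is the value expected from optimal shrinkage \cite{DGJ}. The two corollaries give the sharp asymptotic constants asked for in \cite{W1}. For comparison, the bound in \cite[Theorem 3]{W2} never exceeds $d/2$, whereas the risk in Corollary \ref{cor:spike} is $(1+o(1))d$ for $s\le\sqrt\beta$.

Theorem \ref{thm:lower} also applies when $d$ exceeds $n$. Let $\lambda_j=e^{-\alpha j}$, $\II=\{d\}$ and $d\ge(1+3\eps)n$, with $\alpha$ and $\eps$ fixed. Take $\nu=(1+\eps)n$ and $d'=\lceil(1+2\eps)n\rceil$. The equation for $t$ gives $\lambda_{d'}/(\lambda_{d'}+t)\le\nu/d'$, so $\lambda_d/t\to0$ and $m_0\to1$. Hence \eqref{eq:lower2} shows that the minimax risk tends to $1$, the risk of the zero estimator. The bound in \cite[Corollary 3]{W1} is of order $1/n$ here.

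\subsection{Main Bayes risk lower bound}\label{sec:Bayes}
Let $p<\infty$ and $f_i=\mathbf 1(i\in\II)$. A \emph{table} is a real function $c$ on the nonempty subsets of $\{1,\dots,p\}$ such that
\begin{equation}\label{eq:table}
c(A+i)-c(A+j)=(\lambda_i-\lambda_j)\,c(A+i+j)
\end{equation}
for every set $A$, possibly empty, and all distinct $i,j\notin A$. Here $A+i=A\cup\{i\}$. For distinct eigenvalues, a table is the family of divided differences of its values $c(1),\dots,c(p)$ at the nodes $\lambda_1,\dots,\lambda_p$.

A \emph{path} of length $|\gamma|=k\ge0$ is a sequence $\gamma=(i_0,\dots,i_k)$ of distinct indices. Write
\[
c(\gamma)=c(\{i_0,\dots,i_k\}),\qquad
\lambda_\gamma=\prod_{l=1}^k\lambda_{i_{l-1}}\lambda_{i_l},\qquad
N_k(n)=\prod_{l=0}^{k-1}(n+2l).
\]

\begin{thm}\label{thm:Bayes}
With $dU$ the Haar probability measure on $O(p)$,
\[
\inf_{\hat P}\int\E_U\|\hat P-P_\II(U)\|_{\HS}^2\,dU
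\ge\min_{c\text{ table}}\Big\{\sum_i(c(i)-f_i)^2+\sum_{|\gamma|\ge1}\frac{\lambda_\gamma\,c(\gamma)^2}{N_{|\gamma|}(n)}\Big\}.
\]
\end{thm}

The earlier bounds come from the paths of length one. For $i\in\II$ and $j\notin\II$, put $a_{ij}=\lambda_i\lambda_j/(n(\lambda_i-\lambda_j)^2)$. Let $0\le x_{ij}\le2a_{ij}$ have row sums at most $\delta_1$ and column sums at most $\delta_2$. By the Cauchy--Schwarz inequality, the expression in braces is at least
\[
\sum_{i\in\II,\,j\notin\II}x_{ij}\Big(\frac{(1-c(i))^2}{\delta_1}+(c(i)-c(j))^2+\frac{c(j)^2}{\delta_2}\Big)
\ge\frac{\sum x_{ij}}{1+\delta_1+\delta_2}.
\]
For $\delta_1=\delta_2$ this is \cite[Theorem 3]{W2}. Next, the sufficiency argument in \cite[Section 1.4]{W1} shows, for $p\le\infty$ and every finite index set $\JJ$, that
\begin{equation}\label{eq:sub}
R^*_{n,\lambda,\II}\ge R^*_{n,(\lambda_j)_{j\in\JJ},\II\cap\JJ}.
\end{equation}
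In this submodel, the choice $x_{ij}=2(a_{ij}\wedge|\JJ|^{-1})$ allows $\delta_1+\delta_2=2$. This gives \cite[Theorem 1]{W1} with constant $2/3$.

\subsection*{Outline}
Section \ref{sec:prel} collects the facts we need about the Marchenko--Pastur law, Gaussian matrices and equivariance. Section \ref{sec:info} proves Theorem \ref{thm:Bayes} and an a priori bound on the table of an estimator. Section \ref{sec:lower} deduces Theorem \ref{thm:lower} and treats matrix denoising. Theorem \ref{thm:upper} and the corollaries are proved in the appendix.

\section{Preliminaries}\label{sec:prel}
We write $a\lesssim b$ if $a\le\eps^{-C}b$ for an absolute constant $C$. Constants may change from line to line. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_k$ denote the Euclidean norm, the operator norm and the $L^k$ norm. For a random matrix, $\|\cdot\|_k$ is the $L^k$ norm of its operator norm.

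\subsection{The Marchenko--Pastur law}\label{sec:MP}
Fix $\nu>0$. Write $\omega=u+\ii v=re^{\ii\theta}$, $R_i=(\omega-\lambda_i)^{-1}$ and
\begin{equation}\label{eq:H}
\begin{split}
H(\omega)=H_\nu(\omega)&=\omega\Big(\nu+\sum_i\lambda_iR_i\Big)\\
&=\nu\omega+\sum_i\lambda_i+\sum_i\lambda_i^2R_i=(\nu-\kappa)\omega+r^2Z .
\end{split}
\end{equation}
We use the following result of Biane \cite{B97}, applied to the finite measure $\nu^{-1}\sum_i\lambda_i^2\delta_{\lambda_i}$. The domain $\mathcal D=\{\omega\in\mathbb C^+:\kappa<\nu\}$ is the region above the graph of a continuous function $v(u)\ge0$. The map $H:\mathcal D\to\mathbb C^+$ is conformal and onto, and it extends to a homeomorphism of the closures. The boundary map $u\mapsto x=H(u+\ii v(u))$ is increasing.

Denote the inverse of $H$ by $\omega(w)$. The curve $\Gamma_\nu$ is the part of the graph where $v>0$, and there $x=r^2Z>0$ by \eqref{eq:H}. On $\Gamma_\nu$ we have $\re H'=2v^2\sum_i\lambda_i^2|R_i|^4>0$ and $|H'-\nu|\le\nu$. Thus $\re(1/H')\ge1/(2\nu)$, that is,
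\begin{equation}\label{eq:dx}
dx\le2\nu\,du .
\end{equation}

On the closed half-plane, $w\mapsto\lambda_i/(\omega(w)-\lambda_i)$ is continuous, is bounded by $\sqrt\nu$, has nonpositive imaginary part, and is $O(1/|w|)$ at infinity. It is therefore the Cauchy transform of the density $\lambda_iv|R_i|^2/\pi$. By \eqref{eq:H}, $\omega(w)\le0$ for $w\le0$, and $\omega(0)=-t$, where we set $t=0$ if $p\le\nu$. Consequently
\begin{equation}\label{eq:rho}
\rho_i(dx)=\frac{t}{\lambda_i+t}\,\delta_0(dx)+\frac{\lambda_iv|R_i|^2}{\pi x}\,dx
\end{equation}
is a probability measure on $[0,\infty)$, and
\begin{equation}\label{eq:transform}
\int\frac{y}{w-y}\,\rho_i(dy)=\frac{\lambda_i}{\omega(w)-\lambda_i}.
\end{equation}
The sum $\rho=\sum_i\rho_i$ is the unnormalized Marchenko--Pastur law. On $(0,\infty)$ it has density $v/(\pi r^2)$ and mass $\nu\wedge p$. On $\Gamma_\nu$ we use the two probability vectors
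\[
h_i=\frac{d\rho_i}{d\rho}=\frac{\lambda_i|R_i|^2}Z,\qquad \kappa_i=\frac{\lambda_i^2|R_i|^2}\nu .
\]
Regard $h$ as a function of $x$. Put $h(0)=m_0/(p-\nu)$ if $\nu<p<\infty$, and $h(0)=0$ otherwise. Then
\begin{equation}\label{eq:Phi2}
\Phi(\nu)=\sum_i\int(f_i-h)^2\,d\rho_i=\sum_i\int f_i(f_i-h)\,d\rho_i .
\end{equation}

\begin{lemma}\label{lem:mono}
Along $\Gamma_\nu$, the radius $r$ increases with $x$, we have $dx/x\le2\,dr/r$, and the total variation of $h$ is at most $|\partial\II|$.
\end{lemma}
\begin{proof}
Take $\omega,\omega'\in\Gamma_\nu$ with $x<x'$, and use primes for quantities at $\omega'$. The difference $|R_i'|^2-|R_i|^2$ has the sign of $r^2-r'^2+2\lambda_i(u'-u)$, an increasing affine function of $\lambda_i$. Since $\kappa'=\kappa$, the zero $\lambda^*$ of this function is positive. Hence $r<r'$, and
\[
\lambda^*(Z'-Z)=\sum_i\lambda_i(\lambda^*-\lambda_i)(|R_i'|^2-|R_i|^2)\le0 .
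\]
As $x=r^2Z$, this proves the first two claims.

The difference $h_i'-h_i$ has the sign of $Z|\omega-\lambda|^2-Z'|\omega'-\lambda|^2$ at $\lambda=\lambda_i$. This function of $\lambda$ is convex and equals $x-x'<0$ at zero. So it changes sign at most once on $(0,\infty)$, from negative to positive. Since $\sum_i(h_i'-h_i)=0$, each partial sum $\sum_{i\le d}h_i$ is nondecreasing in $x$. Up to a constant, $h$ is a signed sum of these partial sums over $d\in\partial\II$.
\end{proof}

\subsection{Gaussian matrices}
Let $g$ have independent rows $g_i\sim\mathcal N(0,I_n)$. We use three standard facts, for $1\le k\le32$.
\begin{itemize}
\item[(G1)] Suppose that $g$ has $m$ rows and $n-m\ge64\vee(\eps n/32)$. Then its smallest singular value satisfies $\|s_{\min}(g)^{-1}\|_k\lesssim n^{-1/2}$.
\item[(G2)] For summable $a_i\ge0$,
\[
\Big\|\sum_ia_i(g_ig_i^T-I_n)\Big\|_k\le C\Big(\Big(n\sum_ia_i^2\Big)^{1/2}+n\max_ia_i\Big).
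\]
In particular, $\|\sum_ia_ig_ig_i^T\|_k\le C(\sum_ia_i+n\max_ia_i)$.
\item[(G3)] For smooth $\phi$, we have $\|\phi(g)-\E\phi(g)\|_k\le C\|\,|\nabla\phi(g)|\,\|_k$.
\end{itemize}
Fact (G1) follows from the bound $\mathbb P(s_{\min}^{-1}\ge se\sqrt n/(n-m+1))\le s^{-(n-m+1)}$ in \cite[Proposition A.3]{HMT}. Fact (G2) is Bernstein's inequality combined with a net of the sphere \cite{Ver}. Fact (G3) is Pisier's inequality \cite{Pis}.

\subsection{Equivariant estimators}\label{sec:equi}
Put $\Lambda=\operatorname{diag}(\lambda_i)$. In the eigenbasis, the data matrix is $X=\Lambda^{1/2}g$. We write $S=XX^T$ and $K=X^TX$, and $\E$ denotes expectation in this basis.

Let $p<\infty$. A map $F$ between symmetric matrices is \emph{equivariant} if $F(VSV^T)=VF(S)V^T$ for all $V\in O(p)$. Then $F(S)$ commutes with the stabilizer of $S$, so it acts as a scalar on each eigenspace of $S$. The posterior mean of $P_\II(U)$ under the Haar prior is an equivariant function $F(S)$ with $0\le F\le I$. Its risk is constant in $U$. Hence the Bayes risk equals $\E\|F-\operatorname{diag}(f_i)\|_{\HS}^2$, and this is a lower bound for $R^*_{n,\lambda,\II}$.

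\section{Information inequalities under group action}\label{sec:info}
In this section $p<\infty$.

\subsection{An equivariant Bhattacharyya inequality}
Let $F$ be bounded, measurable and equivariant. Let $m(\Sigma)$ be the mean of $F(S)$ when the covariance is $\Sigma$. The map $m$ is smooth and equivariant on the positive definite matrices. For a path $\gamma=(i_0,\dots,i_k)$, put
\[
\Sigma_t=\Lambda+\sum_{l=1}^kt_l(e_{i_{l-1}}e_{i_l}^T+e_{i_l}e_{i_{l-1}}^T),\qquad
c(\gamma)=\partial_{t_1}\cdots\partial_{t_k}m(\Sigma_t)_{i_0i_k}\big|_{t=0}.
\]
In particular, $c(i)=\E F_{ii}$.

\begin{proposition}\label{prop:Bha}
The numbers $c(\gamma)$ depend only on the vertex set of $\gamma$ and form a table. For $i\ne j$,
\[
\E F_{ij}^2\ge\sum_{\gamma\text{ from }i\text{ to }j}\frac{\lambda_\gamma\,c(\gamma)^2}{N_{|\gamma|}(n)} .
\]
\end{proposition}
\begin{proof}
For the first claim we may assume, by continuity, that the $\lambda_i$ are distinct. Near $\Lambda$, equivariance gives $m(\Sigma)=\sum_{q<p}\alpha_q(\Sigma)\Sigma^q$, with smooth coefficients $\alpha_q$ that are invariant under conjugation. Changing the signs of the coordinates $i_l,\dots,i_k$ replaces $t_l$ by $-t_l$ and fixes the other variables. So $\alpha_q(\Sigma_t)$ is even in each $t_l$, and its derivatives do not contribute to $c(\gamma)$.

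The coefficient of $t_1\cdots t_k$ in $(\Sigma_t^q)_{i_0i_k}$ is the complete symmetric polynomial of degree $q-k$ in $\lambda_{i_0},\dots,\lambda_{i_k}$. This is the divided difference of $\lambda\mapsto\lambda^q$ at these nodes. Hence $c$ is the table of divided differences of $\sum_q\alpha_q(\Lambda)\lambda^q$.

For the inequality, let $\varphi$ be the density of $g$, let $\nabla_i$ be the gradient in $g_i$, and put $Q_\gamma=\varphi^{-1}\prod_{l=1}^k(\nabla_{i_{l-1}}\cdot\nabla_{i_l})\varphi$. The heat equation for Gaussian densities gives
\[
\E F_{ij}Q_\gamma=\lambda_\gamma^{1/2}c(\gamma)
\]
for every path from $i$ to $j$. The variable $Q_\gamma$ is the Wick-ordered form of $\prod_l\langle g_{i_{l-1}},g_{i_l}\rangle$. It has Hermite degree one in $g_i$ and $g_j$, degree two in each interior row, and degree zero in the other rows. So paths from $i$ to $j$ with different vertex sets give orthogonal variables.

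Fix a vertex set of size $k+1$ containing $i$ and $j$, and let $Q$ be the sum of $Q_{\gamma'}$ over its $(k-1)!$ paths from $i$ to $j$. Let $\gamma$ be one of these paths. Its inner products define a pairing of $2k$ vector factors. By Wick's formula, $\E Q_\gamma Q_{\gamma'}$ is a sum over the bijections between the factors of $\gamma$ and of $\gamma'$ that preserve row indices. Each bijection transports the pairing of $\gamma'$ to a second pairing of the factors of $\gamma$. It contributes $n^{\#}$, where $\#$ is the number of cycles in the union of the two pairings. The second pairing determines both $\gamma'$ and the bijection. The sum of $n^\#$ over all pairings is $\E|g_1|^{2k}=N_k(n)$. Therefore $\E Q^2\le(k-1)!\,N_k(n)$, and
\[
\frac{(\E F_{ij}Q)^2}{\E Q^2}\ge(k-1)!\,\frac{\lambda_\gamma c(\gamma)^2}{N_k(n)} .
\]
Summing over vertex sets with Bessel's inequality completes the proof.
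\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Bayes}]
Apply Proposition \ref{prop:Bha} to the off-diagonal entries of the posterior mean, and Jensen's inequality to its diagonal entries.
\end{proof}

\subsection{An a priori bound on the table}
The next lemma allows us to avoid any assumption on ratios of eigenvalues. Put
\[
L=\lfloor\eps n/8\rfloor,\qquad n_1=n+L,\qquad n_2=n+2L,\qquad\tau=\sum_{l\ge1}\lambda_{ln_1},
\]
where $\lambda_j=0$ for $j>p$, and assume $L\ge64$. By monotonicity,
\begin{equation}\label{eq:tau}
\max_{j>n_1}\lambda_j\le\tau,\qquad\sum_{j>n_1}\lambda_j\le n_1\tau,\qquad\sum_{j\le p}\frac{\lambda_j}{\lambda_j+\tau}\le2n_1 .
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $c$ be the table of an equivariant estimator with $0\le F\le I$. For all $i$ and $k\ge1$,
\[
\sum_{\gamma=(i,i_1,\dots,i_k)}\lambda_{i_1}^2\cdots\lambda_{i_{k-1}}^2\,\lambda_{i_k}(\lambda_{i_k}+\tau)\,c(\gamma)^2\lesssim N_k(n_2),
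\]
where the sum runs over paths.
\end{lemma}
\begin{proof}
Suppose first that $\tau>0$, so that $p\ge n_1$. Let $s_l$ be the smallest singular value of the $l$-th block of $n_1$ consecutive rows of $g$. Then $K\ge\sum_l\lambda_{ln_1}s_l^2I_n$. Convexity of $x\mapsto1/x$ and (G1), applied to the transposed blocks, give $\|K^{-1}\|_8\lesssim1/(n\tau)$.

Let $F_0$ be the scalar by which $F$ acts on $\ker S$, and put $\tilde F=F-F_0I$. Then $\tilde F^2\le XK^{-1}X^T$, so $|\tilde Fe_i|^2\le\lambda_i|g_i|^2\|K^{-1}\|$. Hence
\begin{equation}\label{eq:row}
\|\tau|\tilde Fe_i|^2\|_4\lesssim\lambda_i .
\end{equation}
If $\tau=0$, put $\tilde F=F$, and \eqref{eq:row} is trivial.

Now take a sample $X'=\Lambda^{1/2}g'$ of size $n_2$. Let $F'$ be the average of $\tilde F(X'\Pi X'^T)$ over uniformly distributed projections $\Pi$ of rank $n$ in $\mathbb R^{n_2}$. This is an equivariant function of $S'=X'X'^T$ with $\|F'\|\le1$. By Jensen's inequality it also satisfies \eqref{eq:row}. Under every covariance, the means of $F'$ and $F$ have the same off-diagonal entries. So their tables agree on paths of positive length.

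Put $\xi=\Lambda^{1/2}F'e_i$. Since $F'$ commutes with $S'$,
\[
|g'^T\xi|^2=(F'S'F')_{ii}\le S'_{ii}=\lambda_i|g_i'|^2 .
\]
Use the subscripts $\le$ and $>$ for the rows with index at most $n_1$ and larger than $n_1$. Then $|\xi_>|^2\le\tau|F'e_i|^2$ and
\[
|\xi_\le|\le s_{\min}(g'_\le)^{-1}\big(|g'^T\xi|+\|X'_>\|\,|F'e_i|\big).
\]
By (G2) and \eqref{eq:tau}, $\|X'_>\|_8\le C\sqrt{n\tau}$. Together with (G1), \eqref{eq:row} and H\"older's inequality, this gives $\E|\xi|^2\lesssim\lambda_i$. Hence $\sum_j(\lambda_j+\tau)\E(F'_{ij})^2\lesssim\lambda_i$. Apply Proposition \ref{prop:Bha} to $F'$, with sample size $n_2$, and divide by $\lambda_i$.
\end{proof}

\section{Lower bounds for the estimation of eigenspaces}\label{sec:lower}
Until the end of the proof of Theorem \ref{thm:lower}, let $p<\infty$ and $\nu=(1+\eps)n$. We may assume $L\ge64$, since otherwise the right-hand sides in the theorem are nonpositive for large $C$. Let $c$ be the table of the posterior mean. With $\vartheta^2=(1+\eps/2)/(1+\eps)\le1-\eps/3$, we have
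\begin{equation}\label{eq:Nk}
N_k(n)\le N_k(n_2)\le(\vartheta^2\nu)^k,\qquad k\le L.
\end{equation}

We first turn the paths starting at $i$ into a function $\psi_i\in L^2(\rho_i)$. We then show that the relation \eqref{eq:table} makes $\psi_i$ nearly independent of $i$.

\subsection{From paths to spectral functions}
Let $D_1,\dots,D_p$ be commuting variables with $D_j^2=0$, and put $D_A=\prod_{j\in A}D_j$. We write $Y(A)$ for the coefficient of $D_A$ in an element $Y$ of this algebra. Complex conjugation acts on coefficients. Define a linear functional by $\ell(D_A)=c(A)$ for $1\le|A|\le L+1$, and $\ell(D_A)=0$ otherwise. Put
\[
a=\frac1\nu\sum_j\lambda_j^2R_jD_j,\qquad b=\frac1\nu\sum_j\lambda_jD_j .
\]
On $\Gamma_\nu$, let $Y=(1+b)(1-a)^{-1}(1-\bar a)^{-1}$. If $t>0$, then at the point $x=0$, where $\omega=-t$, let $Y=(1-a)^{-1}$ and $\kappa_j=\lambda_j/(\nu(\lambda_j+t))$. In both cases $\sum_j\kappa_j=1$.

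\begin{lemma}\label{lem:psi}
We have $R^*_{n,\lambda,\II}\ge\sum_i\int(\psi_i-f_i)^2\,d\rho_i$, where
\[
\psi_i=\ell\Big(YD_i\Big[1-\sum_j\kappa_j(\lambda_i-\lambda_j)D_j\Big]\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathbb H_i$ be the space of complex functions on all finite sequences $\gamma=(i_0,\dots,i_k)$ with $i_0=i$, repetitions allowed, with squared norm $\sum_\gamma\lambda_\gamma\nu^{-|\gamma|}|\cdot|^2$. For $w\notin\mathbb R$, put $e_w(\gamma)=\omega\prod_{l=0}^kR_{i_l}$, where $\omega=\omega(w)$ is extended by reflection. Put also $\phi_w(y)=w/(w-y)$. Use primes for quantities at $w'$. Summing a geometric series gives
\[
\sum_\gamma\lambda_\gamma\nu^{-|\gamma|}e_w(\gamma)e_{w'}(\gamma)
=\omega\omega'R_iR_i'\Big(1+\frac{\lambda_i\sum_j\lambda_jR_jR_j'}{\nu-\sum_j\lambda_j^2R_jR_j'}\Big).
\]
By \eqref{eq:transform}, $\int\phi_w\phi_{w'}\,d\rho_i=(w\omega'R_i'-w'\omega R_i)/(w-w')$. These two expressions are equal, because \eqref{eq:H} gives
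\begin{align*}
w-w'&=(\omega-\omega')\Big(\nu-\sum_j\lambda_j^2R_jR_j'\Big),\\
w\omega'-w'\omega&=\omega\omega'(\omega'-\omega)\sum_j\lambda_jR_jR_j' .
\end{align*}
The $\phi_w$ span a dense subspace of $L^2(\rho_i)$. So $\phi_w\mapsto e_w$ extends to an isometry $V_i:L^2(\rho_i)\to\mathbb H_i$, which commutes with conjugation. Letting $w\to\ii\infty$ shows that $V_i1$ is the indicator of the sequence $(i)$.

Let $c_i\in\mathbb H_i$ equal $c$ on paths of length at most $L$ and vanish elsewhere. Since $V_i^*$ is a contraction, \eqref{eq:Nk} and the proof of Theorem \ref{thm:Bayes} give
\[
\sum_i\int(V_i^*c_i-f_i)^2\,d\rho_i\le\sum_i\|c_i-f_iV_i1\|_{\mathbb H_i}^2\le R^*_{n,\lambda,\II}.
\]

It remains to show that $V_i^*c_i=\psi_i$. Put $a_1=\nu^{-1}\sum_j\lambda_jR_jD_j$, so that $\omega a_1=a+b$. Pairing $e_w$ with $c_i$ yields
\begin{equation}\label{eq:Psi}
\int\phi_w\,V_i^*c_i\,d\rho_i=\omega R_i\,\ell\Big(D_i\Big[1+\frac{\lambda_ia_1}{1-a}\Big]\Big)
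=c(i)+\lambda_i\,\ell\Big(D_i(1+b)\frac{R_i}{1-a}\Big).
\end{equation}
This function is continuous up to the real axis. By Stieltjes inversion, $V_i^*c_i$ equals its imaginary part divided by $\lambda_i\im R_i$, almost everywhere on $\Gamma_\nu$. Since $\im((\omega-\lambda_i)R_j)=v|R_j|^2(\lambda_i-\lambda_j)$,
\[
\frac{R_i}{1-a}-\frac{\bar R_i}{1-\bar a}=(R_i-\bar R_i)\,\frac{1-\sum_j\kappa_j(\lambda_i-\lambda_j)D_j}{(1-a)(1-\bar a)} .
\]
This proves the claim on $\Gamma_\nu$. If $t>0$, let $w\to0$ along the imaginary axis in the first equality of \eqref{eq:Psi}. Then $\phi_w\to\mathbf 1_{\{0\}}$ boundedly and $\omega R_i\to\rho_i(\{0\})$. At $\omega=-t$ we have $1-a+\lambda_ia_1=1-\sum_j\kappa_j(\lambda_i-\lambda_j)D_j$, which proves the claim at zero.
\end{proof}

\subsection{Dependence on the starting point}
Since $\sum_j\kappa_j=1$, we can write
\begin{equation}\label{eq:split}
\psi_i=\sum_j\kappa_j\ell(YD_j)+\sum_j\kappa_j\delta_{ij},\qquad
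\delta_{ij}=\ell\big(Y[D_i-D_j-(\lambda_i-\lambda_j)D_iD_j]\big).
\end{equation}
The first sum does not depend on $i$, and $\delta_{ij}=-\delta_{ji}$.

\begin{lemma}\label{lem:delta}
On $\Gamma_\nu$ we have $|\delta_{ij}|\lesssim n^{-1/2}+\sqrt{\kappa_i\kappa_j}$. At $x=0$, if $t>0$, we have $|\delta_{ij}|\lesssim n^{-1}$.
\end{lemma}
\begin{proof}
Put $a_+=\nu^{-1}\sum_j\lambda_j^2|R_j|D_j$ and $W=(1+b)(1-a_+)^{-3}$. We claim that
\begin{equation}\label{eq:W}
\sum_{A\not\ni i,\ |A|=k}W(A)\,|c(A+i)|\lesssim(k+1)^2\vartheta^k,\qquad0\le k\le L .
\end{equation}
For $k=0$ this holds because $0\le c(i)\le1$. For $k\ge1$, the part of $W$ of degree $k$ is $\binom{k+2}2a_+^k+\binom{k+1}2a_+^{k-1}b$. Expand the two products as sums over paths starting at $i$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:apriori}, their contributions are, without the binomial factors,
\[
\lesssim\nu^{-k}\kappa^{k/2}N_k(n_2)^{1/2}
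\quad\text{and}\quad
\lesssim\nu^{-k}\kappa^{(k-1)/2}\Big(\sum_j\frac{\lambda_j}{\lambda_j+\tau}\Big)^{1/2}N_k(n_2)^{1/2}.
\]
Now $\kappa\le\nu$, \eqref{eq:tau} and \eqref{eq:Nk} give \eqref{eq:W}.

Let $i\ne j$, and expand $Y$ in the definition of $\delta_{ij}$. Monomials containing both $D_i$ and $D_j$ contribute zero. By \eqref{eq:table}, so do monomials containing neither, except in degree $L$. Hence, with sums over sets $A$ that avoid $i$ and $j$,
\begin{align*}
\delta_{ij}={}&\sum_{|A|<L}\big(Y(A+j)-Y(A+i)\big)c(A+i+j)\\
&+\sum_{|A|=L}Y(A)\big(c(A+i)-c(A+j)\big).
\end{align*}
As $|Y(A)|\le W(A)$, the second sum is $\lesssim L^2\vartheta^L\lesssim n^{-1}$ in absolute value.

For the first sum, note that $Y(A+j)$ is the coefficient of $D_A$ in the formal derivative $\partial Y/\partial D_j$. The partial derivatives of $Y$ with respect to $a$, $\bar a$ and $b$ are dominated coefficientwise by $W$. Moreover,
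\[
\lambda_j^2R_j-\lambda_i^2R_i=(\lambda_j-\lambda_i)(\lambda_iR_i+\lambda_jR_j+\lambda_i\lambda_jR_iR_j).
\]
The chain rule therefore gives
\[
|Y(A+j)-Y(A+i)|\le\frac2\nu|\lambda_i-\lambda_j|(1+\lambda_i|R_i|)(1+\lambda_j|R_j|)\,W(A).
\]
By \eqref{eq:table}, $|\lambda_i-\lambda_j|\,|c(A+i+j)|\le|c(A+i)|+|c(A+j)|$. Summing \eqref{eq:W} over $k$, we obtain
\[
|\delta_{ij}|\lesssim\nu^{-1}(1+\lambda_i|R_i|)(1+\lambda_j|R_j|).
\]
Finally, $\lambda_i|R_i|=\sqrt{\nu\kappa_i}$ on $\Gamma_\nu$, and $\lambda_i|R_i|\le1$ at $\omega=-t$.
\end{proof}

The term $\sqrt{\kappa_i\kappa_j}$ need not be small. By antisymmetry, it will matter only for pairs separated by $\II$. Put
\[
\Delta=\int_{\Gamma_\nu}\sum_{i\in\II,\,j\notin\II}(h_i\kappa_j\wedge h_j\kappa_i)\sqrt{\kappa_i\kappa_j}\,d\rho .
\]
We will use two elementary bounds on $\Gamma_\nu$:
\begin{gather}
\sum_{i\in\II,\,j\notin\II}(h_i\kappa_j\wedge h_j\kappa_i)\le h\wedge(1-h)\le2h(1-h),\label{eq:el1}\\
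\Big(1-\frac{\lambda_i}{\lambda_j}\Big)\sqrt{\kappa_i\kappa_j}=\frac{\lambda_i}\nu|R_i-R_j|\le\frac2{\sqrt\nu}\qquad\text{if }\lambda_i\le\lambda_j.\label{eq:el2}
\end{gather}

\begin{lemma}\label{lem:Delta}
We have $g_\II\Delta\le4\Phi(\nu)/\sqrt\nu$ and $\Delta\le C|\partial\II|$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:el1} and \eqref{eq:el2}. For the second, every pair in the sum has one index $\le d$ and one index $>d$ for some $d\in\partial\II$. It suffices to bound the contribution of all such pairs, for fixed $d$, by a constant.

Put $\chi_j=|\omega-\lambda_j|/\sqrt{r\lambda_j}$, and note that $\chi_j\ge2\sin(\theta/2)\ge\sin\theta$. Bounding the minimum by the geometric mean and using \eqref{eq:rho},
\[
(h_i\kappa_j\wedge h_j\kappa_i)\sqrt{\kappa_i\kappa_j}\,d\rho
\le\kappa_i\kappa_j\frac{\sin\theta}{\pi\chi_i\chi_j}\frac{dx}x\le\frac{\kappa_i\kappa_j}{\pi\chi_j}\frac{dx}x .
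\]
Split $\Gamma_\nu$ into the parts $r\ge\lambda_d$ and $r<\lambda_d$. Let $j$ be the index of the pair that is $>d$ on the first part, and the one that is $\le d$ on the second. With $s=|\log(r/\lambda_d)|$ and $s_j=|\log(\lambda_j/\lambda_d)|$, we then have
\[
\chi_j^2=4\sinh^2\big((s+s_j)/2\big)+4\sin^2(\theta/2).
\]
After summing over $i$ and using Lemma \ref{lem:mono}, it remains to bound $\int\sum_j\kappa_j\chi_j^{-1}\,ds$ on each part.

The terms with $s\ge1$ or $s_j\ge1$ contribute at most $C\int_0^\infty e^{-s/2}ds$. For $s,s_j<1$, the quantity $\chi_j$ is comparable to $s+\theta+s_j$, and $\kappa_j=\lambda_j/(\nu r\chi_j^2)$ is comparable to $1/(\nu\chi_j^2)$. Let $\delta$ be the infimum of $s+\theta$ over the points with $s<1$ of the part under consideration. From $\sum_j\kappa_j\le1$ we get $\sum_j(\delta+s_j)^{-2}\le C\nu$, the sum being over the relevant $j$ with $s_j<1$. The remaining terms therefore contribute at most
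\[
\frac C\nu\sum_j\int_0^\infty\frac{ds}{(s+\delta+s_j)^3}\le C.\qedhere
\]
\end{proof}

\subsection{Application: principal component analysis}
\begin{proof}[End of proof of Theorem \ref{thm:lower}]
We have $(\psi_i-f_i)^2\ge2(f_i-\psi_i)(f_i-h)-(f_i-h)^2$. Also, the measure $\sum_i(f_i-h)\rho_i$ is zero. So Lemma \ref{lem:psi}, \eqref{eq:Phi2} and \eqref{eq:split} give
\[
R^*_{n,\lambda,\II}\ge\Phi(\nu)-2T,\qquad T=\sum_{i,j}\int(f_i-h)\kappa_j\delta_{ij}\,d\rho_i .
\]
Note that $\sum_i\int|f_i-h|\,d\rho_i=2\Phi(\nu)$. By Lemma \ref{lem:delta}, the point $x=0$ contributes $\lesssim\Phi(\nu)/n$ to $|T|$.

On $\Gamma_\nu$, combine the terms $(i,j)$ and $(j,i)$, where $\lambda_i\le\lambda_j$. Since $h_j\kappa_i=h_i\kappa_j\lambda_i/\lambda_j$, their joint density with respect to $\rho$ is
\[
h_i\kappa_j(f_i-h)\Big(1-\frac{\lambda_i}{\lambda_j}\Big)\delta_{ij}+(h_i\kappa_j\wedge h_j\kappa_i)(f_i-f_j)\delta_{ij}.
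\]
By Lemma \ref{lem:delta} and \eqref{eq:el2}, the first terms contribute $\lesssim\Phi(\nu)/\sqrt n$ in total. By Lemma \ref{lem:delta} and \eqref{eq:el1}, the second terms contribute $\lesssim\Phi(\nu)/\sqrt n+\Delta$. Lemma \ref{lem:Delta} now gives \eqref{eq:lower1} and \eqref{eq:lower2} for finite $p$.

For $p=\infty$, apply \eqref{eq:sub} with $\JJ=\{1,\dots,p'\}$ and let $p'\to\infty$. The quantities $|\partial\II|$ and $g_\II$ are eventually unchanged, and the second term of \eqref{eq:Phi} converges. The functions $\kappa,Z,h,H$ converge locally uniformly on $\mathbb C^+$, with their derivatives. Hence the integrand in \eqref{eq:Phi}, written in the variable $u$, converges wherever $v(u)>0$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Application: matrix denoising}
Suppose that we observe $U\Lambda U^T+\sigma W$, where $p<\infty$, the $\lambda_i$ are real, and $W$ is a GOE matrix with off-diagonal variance one. In this model the variational problem can be solved exactly. Let
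\[
\mu(x)=\exp\Big(-\frac{\sigma^2}2\frac{d^2}{dx^2}\Big)\prod_{i=1}^p(x-\lambda_i).
\]
This is the finite free convolution \cite{MSS} of the characteristic polynomial of $\Lambda$ with a Hermite polynomial.

\begin{thm}\label{thm:denoise}
The roots $y_1,\dots,y_p$ of $\mu$ are real and simple, and
\[
\inf_{\hat P}\int\E_U\|\hat P-P_\II(U)\|_{\HS}^2\,dU\ge|\II|-\sum_{l=1}^p\Big(\sum_{i\in\II}\frac{\partial y_l}{\partial\lambda_i}\Big)^2 .
\]
\end{thm}

The statement about the roots is classical. Jacobians of such root maps also appear in the finite free information inequalities of \cite{GSS}. The proof uses Godsil's path tree \cite{God} and a Christoffel--Darboux identity in the manner of Heilmann and Lieb \cite{HL}.

\begin{proof}
By scaling, let $\sigma=1$. Let $\ell^2$ be the space of functions on paths, with the counting inner product. Regard $f$ as a function supported on the paths of length zero. The first part of the proof of Proposition \ref{prop:Bha} applies to the posterior mean and defines a table $c$. The score of a path is now $\prod_lW_{i_{l-1}i_l}$. These products are orthonormal for paths with given endpoints. So the Bayes risk is at least $\|c-f\|_{\ell^2}^2$.

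Define $\mu_\gamma(x)$ like $\mu(x)$, omitting the factors with $i\in\gamma$. For each real $x$, the function $\mu_\bullet(x)$ is a table. It is nonzero for every complex $x$, because $\mu_\gamma=1$ on paths through all indices. Consider the symmetric operator
\[
(\mathcal T\phi)(\gamma)=\lambda_{i_k}\phi(\gamma)+\mathbf 1(k\ge1)\phi(i_0,\dots,i_{k-1})+\sum_{j\notin\gamma}\phi(\gamma,j).
\]
The rule $e^{-\partial^2/2}x=(x-\partial)e^{-\partial^2/2}$ gives $(x-\mathcal T)\mu_\bullet(x)=\mu(x)\mathbf 1(|\gamma|=0)$. Also $\sum_i\mu_{(i)}=\mu'$. By the symmetry of $\mathcal T$,
\[
(x-y)\sum_\gamma\mu_\gamma(x)\mu_\gamma(y)=\mu(x)\mu'(y)-\mu'(x)\mu(y).
\]
Taking $y=\bar x$ shows that the roots are real. Letting $y\to x$ gives $\|\mu_\bullet(y_l)\|_{\ell^2}^2=\mu'(y_l)^2$, so they are simple. It also follows that the tables $\phi_l=\mu_\bullet(y_l)/\mu'(y_l)$ are orthonormal. Implicit differentiation gives $\phi_l(i)=\partial y_l/\partial\lambda_i$.

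If the $\lambda_i$ are distinct, the space of tables has dimension $p$, so the $\phi_l$ form a basis of it. The squared distance from $f$ to this space is the claimed bound. Both sides are continuous in $\lambda$, which gives the general case.
\end{proof}

\appendix
\section{Additional proofs}
In Sections \ref{app:res} and \ref{app:upper}, let $p\le\infty$ and $\nu=(1-\eps)n$. The objects $H$, $\mathcal D$, $\omega(w)$, $\rho_i$ and $h$ refer to this $\nu$.

\subsection{A resolvent estimate}\label{app:res}
For $z\in\mathbb C^+$, put $G=(z-K)^{-1}$ and $A_i(z)=\lambda_ig_i^TGg_i=(S(z-S)^{-1})_{ii}$.

\begin{lemma}\label{lem:local}
There is $N_0=\eps^{-C}$ with the following property. If $\omega\in\mathbb C^+$, $\kappa\le\nu$ and $N:=n\sin^2\theta\ge N_0$, then at $z=H_n(\omega)$,
\[
\sum_i|\E A_i-\lambda_iR_i|\lesssim\Big(r+\frac{r^2Z}n\Big)\Xi\le2vZ,\qquad\text{where }\Xi=\frac1n\sum_i\lambda_i^2|R_i|^3 .
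\]
\end{lemma}
\begin{proof}
The last inequality follows from $\Xi\le1/v$ and $\Xi\le rZ/(nv)$. Put $\eta=\im z\in[\eps nv,nv]$ and $\sigma=v/r^2$, so that $\eps N\le\eta\sigma\le N$. Let $s=\tr G$ and $\tilde\omega=1/\E s\in\mathbb C^+$. Tildes denote quantities at $\tilde\omega$. In particular, $\tilde\sigma=\E|\im s|$.

\emph{Step 1: a priori bounds.} Let $M=\Lambda+\Lambda gGg^T\Lambda$. We show that
\begin{equation}\label{eq:M}
\varrho:=\tilde\sigma/\sigma\gtrsim1,\qquad\|M\|_8\lesssim1/\sigma .
\end{equation}
Call $i$ large if $\lambda_i>4r/\eps$ and small otherwise, and use the subscripts $+$ and $-$ accordingly. Large indices satisfy $\lambda_i|R_i|\ge(1+\eps/4)^{-1}$, so there are at most $(1-\eps/3)n$ of them. Small indices satisfy $|\omega-\lambda_i|\lesssim r$, so $\sum_-\lambda_i^2\lesssim nr^2$. Similarly,
\[
\Big|z-\sum\nolimits_-\lambda_i\Big|=\Big|n\omega+\omega\sum\nolimits_+\lambda_iR_i+\sum\nolimits_-\lambda_i^2R_i\Big|\lesssim nr .
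\]
With $K_-=\sum_-\lambda_ig_ig_i^T$, fact (G2) gives $\|z-K_-\|_{32}\lesssim nr$ and $\|\Lambda_-g_-\|_{32}\lesssim\sqrt nr$.

On $\ker g_+$, which has dimension at least $\eps n/3$, the matrices $K$ and $K_-$ agree. Hence
\[
|\im s|=\eta\|G\|_{\HS}^2\ge\frac{\eps n\eta}{3\|z-K_-\|^2}.
\]
Jensen's inequality gives the first bound in \eqref{eq:M}.

For a complex unit vector $\phi$, put $y=Gg^T\Lambda\phi$ and $\xi=M\phi=\Lambda(\phi+gy)$. Then $\eta|y|^2=|\im\phi^*M\phi|\le\|M\|$. Moreover $g^T\xi=zy$, so
\[
\xi_-=\Lambda_-\phi_-+\Lambda_-g_-y,\qquad g_+^T\xi_+=(z-K_-)y-g_-^T\Lambda_-\phi_- .
\]
By (G1), $|\xi|\le\zeta r(1+\sqrt n|y|)$, where the random variable $\zeta$ does not depend on $\phi$ and $\|\zeta\|_{16}\lesssim1$. Thus $\|M\|\le2\zeta r+\zeta^2nr^2/\eta$, which gives the second bound.

\emph{Step 2: fluctuations.} The gradient of $s$ is $2\Lambda gG^2$, and Step 1 shows that $\|\Lambda gG\|^2\le\|M\|/\eta$. Hence $|\nabla s|^2\le4\|M\||\im s|/\eta^2$. By (G3), $\delta=\|s-\E s\|_8$ satisfies $\delta^2\lesssim(\tilde\sigma+\delta)/(\sigma\eta^2)$. Therefore
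\[
\delta\lesssim\sqrt\varrho/\eta\lesssim\sqrt{\tilde\sigma/\eta}\lesssim\tilde\sigma .
\]
Let $G^{(i)}$ be the resolvent with row $i$ removed, and put $\zeta_i=g_i^TG^{(i)}g_i-\E s$. We have $|\tr G^{(i)}-s|\le1/\eta$ and $\|G^{(i)}\|_{\HS}^2=|\im\tr G^{(i)}|/\eta$. Applying (G3) in the variable $g_i$ gives $\|\zeta_i\|_8\lesssim\sqrt{\tilde\sigma/\eta}$.

Put $\beta_i=(1-\lambda_i\E s)^{-1}=1+\lambda_i\tilde R_i$. The Sherman--Morrison formula reads $1+A_i=(1-\lambda_ig_i^TG^{(i)}g_i)^{-1}$, and $M_{ii}=\lambda_i(1+A_i)$. It follows that
\[
A_i-\lambda_i\tilde R_i=\beta_i\zeta_iM_{ii}=\lambda_i\beta_i^2\zeta_i(1+\zeta_iM_{ii}).
\]
With \eqref{eq:M}, this yields
\begin{equation}\label{eq:fluct}
\|A_i-\lambda_i\tilde R_i\|_2\lesssim\lambda_i|\beta_i|^2\tilde\sigma=\lambda_i\tilde v|\tilde R_i|^2=|\im\lambda_i\tilde R_i| .
\end{equation}

\emph{Step 3: the equation for $\tilde\omega$.} Gaussian integration by parts gives $\E A_i=\lambda_i\E[s(1+A_i)-\partial_zA_i]$. Equivalently,
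\begin{equation}\label{eq:Stein}
\E A_i=\lambda_i\tilde R_i(1+\tilde\omega E_i),\qquad E_i=\E[(s-\E s)A_i]-\E\partial_zA_i .
\end{equation}
Since $|\partial_zA_i|\le|\im A_i|/\eta$, the bound on $\delta$ and \eqref{eq:fluct} give $|E_i|\lesssim\sqrt\varrho\,\lambda_i\tilde v|\tilde R_i|^2/\eta$. Summing \eqref{eq:Stein} and using $\sum_iA_i=zs-n$, we get
\begin{equation}\label{eq:sce}
|z-H_n(\tilde\omega)|=\Big|\tilde\omega^2\sum_i\lambda_i\tilde R_iE_i\Big|
\lesssim\frac{\sqrt\varrho\,\tilde\kappa|\tilde\omega|^2}\eta=\frac{\tilde\kappa\tilde v}{\sqrt\varrho\,\eta\sigma}\lesssim\frac{\tilde\kappa\tilde v}N .
\end{equation}
We have $\im z>0$ and $\im H_n(\tilde\omega)=\tilde v(n-\tilde\kappa)$. So \eqref{eq:sce} implies $\tilde\kappa\le(1+\eps/2)n$ if $N_0$ is large. Then
\[
|H_n(\omega)-H_n(\tilde\omega)|\ge|\omega-\tilde\omega|\big(n-\sqrt{\kappa\tilde\kappa}\big)\ge\frac{\eps n}4|\omega-\tilde\omega| .
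\]
Hence $|\omega-\tilde\omega|\lesssim\tilde v/N$, and so $|\omega-\tilde\omega|\le v/2$ if $N_0$ is large. Thus $\tilde v$, $\tilde r$ and $|\tilde R_i|$ are comparable to $v$, $r$ and $|R_i|$. This gives $|E_i|\lesssim\lambda_i|R_i|^2/n$. Inserting this bound into the equality in \eqref{eq:sce} gives $|\omega-\tilde\omega|\lesssim r^2\Xi/n$. The lemma now follows from \eqref{eq:Stein}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The constant estimator $h(0)I$ has risk at most $\Phi(\nu)+\nu$, by \eqref{eq:Phi2}. So we may assume $n\ge2N_0$. Define $\theta_0\in(0,\pi/4]$ by $n\sin^2\theta_0=N_0$.

\emph{Step 1: the estimator.} We smooth with a subordination kernel, as in Biane \cite{B98}. Put $z(w)=H_n(\omega(w))=w+\eps n\omega(w)$. For $x\ge0$, the function $w\mapsto x/(z(w)-x)$ has nonpositive imaginary part on $\mathbb C^+$ and is $O(1/|w|)$ at infinity. It extends continuously to $(-\infty,0]$, with values in $[-1,0]$ there. So there is a Markov kernel $\mathsf P$ on $[0,\infty)$ such that $\mathsf P(0,\cdot)=\delta_0$ and
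\[
\int\frac y{w-y}\,\mathsf P(x,dy)=\frac x{z(w)-x}.
\]
Let $\hat\rho_i$ be the spectral measure of $S$ at $e_i$, and put $\rho_i'=\E[\hat\rho_i\mathsf P]$. Then
\[
\int\frac y{w-y}\,\rho_i'(dy)=\E A_i(z(w)).
\]
For $\phi:[0,\infty)\to[0,1]$, Jensen's inequality shows that the estimator $\hat P=(\mathsf P\phi)(S)$ satisfies, for every $U$,
\begin{equation}\label{eq:risk}
\E_U\|\hat P-P_\II(U)\|_{\HS}^2\le\sum_i\int(\phi-f_i)^2\,d\rho_i' .
\end{equation}

\emph{Step 2: the left edge.} Let $x_1$ be the supremum of the $x>0$ with $\arg\omega(x)>\pi-\theta_0$, and let $x_1=0$ if there are none. We claim that
\begin{equation}\label{eq:edge}
\rho((0,x_1])\le CN_0 .
\end{equation}
If $x_1>0$, then $\omega_1=\omega(x_1)$ lies on $\Gamma_\nu$ and has argument $\pi-\theta_0$. Let $r_1=|\omega_1|$. A point of $\Gamma_\nu$ to the left of $\omega_1$ has $\theta\ge\pi-\theta_0$ and $u\ge-r_1$, since otherwise it would be farther than $\omega_1$ from every $\lambda_i$. By \eqref{eq:dx}, the mass in question is at most $2\nu\pi^{-1}\tan\theta_0(1-\cos\theta_0)$. This proves \eqref{eq:edge}.

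\emph{Step 3: distribution functions.} For any index set $\JJ$, let $\Delta_\JJ$ be the restriction of $\sum_{i\in\JJ}(\rho_i'-\rho_i)$ to $(0,\infty)$. Its total variation is at most $2n$. We claim that
\begin{equation}\label{eq:cdf}
|\Delta_\JJ((x,\infty))|\lesssim1\qquad\text{for all }x>x_1 .
\end{equation}
Put $\Psi(w)=\int\log(1-y/w)\,\Delta_\JJ(dy)$. Then $w\Psi'(w)=\sum_{i\in\JJ}(\E A_i(z(w))-\lambda_iR_i)$.

Let $\omega_0\in\overline{\mathcal D}\cap\mathbb C^+$ have argument in $[\theta_0,\pi-\theta_0]$. Suppose that $\re\omega_0\ge0$ or $\omega_0\in\Gamma_\nu$. On the vertical ray above $\omega_0$ we have $|H|\ge\frac34r^2Z$. For $u\ge0$ this follows from \eqref{eq:H}. For $u<0$ it follows from \eqref{eq:H} and
\[
\nu-\kappa=(v^2-v_0^2)\sum_i\frac{\lambda_i^2|R_i|^2}{|\omega_0-\lambda_i|^2}\le\frac{r^2Z}{4|u|}.
\]
Also $|H'|\le2n$, and $r|H'|\le|H|+r^2Z$ because $\omega H'=H-\omega^2\sum_i\lambda_iR_i^2$. Hence $(r+r^2Z/n)|H'/H|\le6$ on the ray. Since $\Psi\circ H$ tends to zero along the ray, Lemma \ref{lem:local} gives, at each of its points,
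\begin{equation}\label{eq:pot}
|\Psi\circ H|\lesssim\int_0^\infty\Xi(\omega_0+\ii s)\,ds
\le\frac1n\sum_i\int_0^\infty\frac{\lambda_i^2\,ds}{(|\omega_0-\lambda_i|^2+s^2)^{3/2}}\le1 .
\end{equation}

Suppose that $\arg\omega(x)\ge\theta_0$, and take $\omega_0=\omega(x)$. The derivative $\Psi'$ stays bounded as the image of the ray approaches $x$, so $\Delta_\JJ$ has no atom there. Hence $\im\Psi\to\pi\Delta_\JJ((x,\infty))$, and \eqref{eq:cdf} follows.

Otherwise, choose $w=x+\ii\eta_0$ with $\arg\omega(w)=\theta_0$, which is possible by continuity, and take $\omega_0=\omega(w)$. By \eqref{eq:H}, $\eta_0\le nv$, $|w|\ge r^2Z$ and $\arg w\le\theta_0$. Thus
\begin{equation}\label{eq:small}
\frac{\eta_0}{|w|}\,vZ\le N_0,\qquad\frac{n\eta_0^2}{|w|^2}\le N_0 .
\end{equation}
We use Pleijel's elementary inequality \cite{Ple}: for real $y$,
\[
\Big|\arg(w-y)-\eta_0\re\frac1{w-y}-\pi\mathbf 1(y>x)\Big|\le\frac\pi2\frac{\eta_0^2}{|w-y|^2}.
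\]
Subtract the case $y=0$ and integrate. Treating $y\ge|w|/2$ and $y<|w|/2$ separately, we obtain
\begin{align*}
&|\im\Psi(w)-\eta_0\re\Psi'(w)-\pi\Delta_\JJ((x,\infty))|\\
&\qquad\le C\int\Big(\frac{\eta_0}{|w|}\Big|\im\frac y{w-y}\Big|+\frac{\eta_0^2}{|w|^2}\Big)\,|\Delta_\JJ|(dy).
\end{align*}
By Lemma \ref{lem:local} and \eqref{eq:transform}, both $|w\Psi'(w)|$ and $\int|\im(y/(w-y))|\,d|\Delta_\JJ|$ are $\lesssim vZ$. Now \eqref{eq:pot} and \eqref{eq:small} give \eqref{eq:cdf}.

\emph{Step 4: conclusion.} By Lemma \ref{lem:mono}, there is $\phi:[0,\infty)\to[0,1]$ of total variation at most $|\partial\II|+1$ that equals $h(0)$ on $[0,x_1]$ and equals $h$ on the part of $\Gamma_\nu$ with $x>x_1$. If $p=\infty$, then $\phi(0)=0$, so $\hat P$ has finite rank. By \eqref{eq:Phi2} and \eqref{eq:edge},
\[
\sum_i\int(\phi-f_i)^2\,d\rho_i\le\Phi(\nu)+CN_0 .
\]
Each $\rho_i'-\rho_i$ has total mass zero. Integrate by parts and apply \eqref{eq:cdf} to $\II$ and to its complement. This shows that replacing $\rho_i$ by $\rho_i'$ changes the left-hand side by $\lesssim|\partial\II|$. The theorem follows from \eqref{eq:risk}.\qed

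\subsection{Proofs of the corollaries}\label{app:cor}
In both cases we let $\eps\to0$ sufficiently slowly in Theorems \ref{thm:lower} and \ref{thm:upper}. For Corollary \ref{cor:spike} we use \eqref{eq:lower2}. It remains to find the limit of $\Phi(\nu)/n$, respectively $\Phi(\nu)/d$, when $\nu/n\to1$.

\begin{proof}[Proof of Corollary \ref{cor:prop}]
If $\beta>1$, then $t$ and $m_0/n$ converge to their limiting counterparts. If $\beta\le1$, the second term in \eqref{eq:Phi} is at most $(p-\nu)_+=o(n)$.

For the first term, $\kappa/n$, $Z/n$, $h$ and $H/n$ converge locally uniformly on $\mathbb C^+$, with their derivatives. So $v(u)$ converges pointwise, and the density of $h(1-h)\rho/n$ in the variable $u$ converges for $u\ne0$. By \eqref{eq:dx}, this density is at most $Cv/r^2$. By dominated convergence, it suffices to show that the parts of $\Gamma_\nu$ with large $r$ or small $r$ have uniformly small mass under $\rho/n$.

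For $r$ above a fixed threshold, tightness gives
\[
\Big|\sum_i\lambda_iR_i\Big|\le\big(\nu\,\#\{i:\lambda_i>r/2\}\big)^{1/2}+\frac2r\sum_{\lambda_i\le r/2}\lambda_i\le\frac\nu2,
\]
so that $x\ge\nu r/2$. Moreover, \eqref{eq:transform} at $w=-\nu y$, where $\omega(w)\le-y$, gives $\rho([\nu y,\infty))\le2\sum_i\lambda_i/(\lambda_i+y)$. This handles large $r$.

If $\beta>1$, then $\kappa(-r)\le\kappa(\omega)=\nu$ keeps $r$ away from zero. If $\lambda_p$ is bounded below, then $x=r^2Z\le Cnr^2$. In that case $\rho(dx)\le C\sqrt{n/x}\,dx$, and the part of $\Gamma_\nu$ with $r\le\delta$ has mass at most $Cn\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spike}]
Let $q=(1-\beta/s^2)_+/(1+\beta/s)$. We have $\Phi(\nu)=d-\int h^2d\rho$, $\int h\,d\rho=d$ and $h(0)\le d/p\to0$. On $\Gamma_\nu$,
\[
h=\frac k{k+(1+s)(1-k)},\qquad\text{where }k=\frac{d(1+s)^2}{\nu|\omega-1-s|^2}=1-\frac{p-d}{\nu|\omega-1|^2}.
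\]
Fix a small $\delta>0$. Outside the disc $|\omega-1-s|\le\delta$, we have $h\to0$ uniformly. Inside it, $h=q+O(\delta)+o(1)$. This settles the case $q=0$.

If $q>0$, then $\kappa<\nu$ on the boundary circle for large $n$. By \eqref{eq:H} and \eqref{eq:transform}, $1/\omega(w)$ is the Cauchy transform of $\rho$, up to a pole at zero. So the part of $\Gamma_\nu$ inside the disc has $\rho$-mass
\[
\frac1{2\pi\ii}\oint\frac{H'(\omega)}\omega\,d\omega=d .
\]
Letting $\delta\to0$ gives $\Phi(\nu)/d\to1-q^2$.
\end{proof}

\end{document}
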